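# Rank-One Solutions Barely Help: Nearly Tight Black-Box Bounds for SVD-free Nuclear Norm Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

SVD-free methods minimize a convex $G$-Lipschitz loss plus $\lambda\|A\|_*$ by computing leading singular pairs. The classical lower bounds on the number of pairs rely on a solution of high rank, which is the case the regularizer is meant to avoid. We prove a lower bound for problems whose unique solution has rank one. Let $\kappa=G/\lambda\ge2$ and let $R$ bound the nuclear norm of the solution. For $\epsilon$ below a constant multiple of $\lambda R$, accuracy $\epsilon$ requires $\Omega(\kappa^2\sqrt{\lambda R/\epsilon})$ singular pairs. The bound holds in a black-box model that allows any dimension-independent number of subgradients, proximal steps for the loss, linear combinations and inner products. It covers deterministic methods in polynomial dimension and randomized methods in exponential dimension. In the same model, we give an algorithm that matches it within a factor $O(\log^{3/2}\kappa)$ for solutions of any rank. As a corollary, the $O(1/\sqrt T)$ rate of the convex-concave method SECONE cannot be improved uniformly in $\lambda$, even for rank-one solutions.

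## 1 Introduction

A standard way to learn a low-rank matrix is to solve

$$\min_{A\in\mathbb R^{m\times n}}F(A)=f(A)+\lambda\|A\|_*,\tag{1}$$

where $f$ is convex, possibly non-smooth, and $G$-Lipschitz in the Frobenius norm. We assume that (1) has a minimizer $A_*$ with $\|A_*\|_*\le R$, and we write $\kappa=G/\lambda$. If $\kappa\le1$, the zero matrix is optimal.

Subgradient and proximal methods for (1) take a full singular value decomposition (SVD) in every iteration. Xiao et al. [2017] avoid it by dualizing the nuclear norm and replacing the dual constraint with a multiple of the penalty $[\|U\|_2-1]_+$. Their algorithm, SECONE, computes one leading singular pair per iteration and has error $O(1/\sqrt T)$ after $T$ iterations.

How many singular pairs are needed? The usual argument observes that a combination of $N$ rank-one matrices cannot approximate a solution whose rank is much larger than $N$. This does not apply to SECONE, whose iterates may have full rank from the first step. It also says nothing about low-rank solutions, for which one might hope that the cost scales with the rank.

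We show that, in the worst case, it does not. In the black-box model of Section 3.1, with $\kappa\ge2$ and sufficiently large dimensions, we prove the following.

- After $N$ singular pairs, every method can be left with error $\Omega\big(\lambda R/(1+N/\kappa^2)^2\big)$ on a problem whose unique solution has rank one. The method may be randomized, and no span condition is imposed.
- For $\epsilon\le\lambda R$, $O(\kappa^2\log^{3/2}\kappa\cdot\sqrt{\lambda R/\epsilon})$ singular pairs suffice, whatever the rank of the solution.

Thus the complexity is the product of $\kappa^2$ and $\sqrt{\lambda R/\epsilon}$, up to $O(\log^{3/2}\kappa)$, and a promise of rank one saves at most this logarithmic factor. The upper bound counts singular pairs. Our algorithm spends more on other operations than SECONE does, and we do not claim a better running time.

**Applications** The lower bound has two further consequences in the same model.

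- **Weak regularization.** When $\lambda$ is of order $G/\sqrt N$, the error is $\Omega(GR/\sqrt N)$. The rate of SECONE is therefore optimal among rates that hold for all $\lambda$.
- **Nuclear norm constraints.** The projection-free rates $GR/\sqrt N$ for Lipschitz losses and $LR^2/N$ for $L$-smooth losses remain optimal when a method only has to compete with rank-one matrices.

## 2 Related Work

### 2.1 Nuclear-norm Regularized and Constrained Problems

For general Lipschitz losses, SECONE uses $O(\epsilon^{-2})$ singular pairs. Over the nuclear norm ball, the methods of Thekumparampil et al. [2020] use $O(\epsilon^{-2})$ singular pairs or $O(\epsilon^{-1})$ projections.

A low-rank solution is known to help under further assumptions. Examples are smoothness with strong convexity [Allen-Zhu et al., 2017; Garber and Kaplan, 2019] and strict complementarity [Ding and Grimmer, 2023]. Our result shows that low rank alone is not enough.

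### 2.2 Lower Bounds

The bounds of Jaggi [2013] and Lan [2013] use solutions made of many atoms. Grimmer and Liu [2026] and Pokutta [2026] prove $\Omega(1/N^2)$ bounds for deterministic and randomized linear-oracle methods, respectively. They hide a specially designed feasible set, whereas the nuclear norm in (1) is fixed and known.

Products of rank and accuracy appear in matrix–vector lower bounds for low-rank approximation [Simchowitz et al., 2018; Zhang et al., 2026]. Those problems are solved by as many exact singular pairs as the target rank, so they do not give our bound.

### 2.3 Sources of the Techniques

Our instance builds on the chain of Nesterov [2004]. Splitting a chain between two oracles, combining many chains, and hiding them by a rotation are familiar from Woodworth and Srebro [2016]. The new difficulty is that one singular vector can mix all the chains. We handle it with shifts on words, which are the creation operators of the full Fock space. Lemma 2 adapts a triangularity and positivity argument of Davies and Simon [2006].

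Our algorithm uses the penalty of Xiao et al. [2017], subspace models [Helmberg and Rendl, 2000; Hsieh and Olsen, 2014], and a relative error test in the style of Monteiro and Svaiter [2013]. Its analysis uses a standard proximal bundle estimate and the dyadic argument of Rademacher and Menshov.

## 3 Main Results

We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $\|\cdot\|_2$ for the spectral norm.

### 3.1 SVD-free Methods

A method knows $G,\lambda,R$ and computes freely with scalars and vectors. Its $m\times n$ matrices are held in storage, which it accesses through four kinds of operations.

1. Store a linear combination of stored matrices, or $uv^\top$ for any vectors $u,v$.
2. Read the inner product of two stored matrices.
3. For a stored $A$, read $f(A)$, store a subgradient of $f$ at $A$, or store $\operatorname{prox}_{\eta f}(A)$ for any $\eta>0$.
4. (*Spectral call.*) For a stored $A$, read its largest singular value and, if $A\neq0$, an exact leading singular pair. Alternatively, read $Av$ or $A^\top u$ for any chosen vector.

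The choice of subgradient is part of the instance. Ties among right singular vectors are broken by a fixed rule that depends on $A^\top A$. All rules are measurable.

An *$(N,Q)$-method* performs at most $Q$ operations, at most $N$ of which are spectral calls, and outputs a stored matrix $\hat A$. For example, $T$ iterations of SECONE form a $(T,O(T))$-method. Some restriction on $Q$ relative to the dimensions is necessary, since $O(mn)$ operations of the first two kinds read a whole matrix. Matrix–matrix products and entrywise maps, other than those supplied by $f$, are outside the model.

### 3.2 The Lower Bound

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge2$, $n\ge\kappa^2$ and $m\ge m_0$, where $m_0=(Q+1)\kappa^{O(N+1)}$. For every randomized $(N,Q)$-method there is a convex $G$-Lipschitz loss such that (1) has a unique minimizer $A_*$, with $\operatorname{rank}A_*=1$ and $\|A_*\|_*\le R$, and with probability at least $2/3$,*

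$$F(\hat A)-F(A_*)\ge\frac{c\,\lambda R}{(1+N/\kappa^2)^2}.$$

*For deterministic methods, it suffices that $n\ge\kappa^2$ and $m>\kappa^2Q$.*

Hence accuracy $\epsilon\le c\lambda R/4$ requires $N=\Omega(\kappa^2\sqrt{\lambda R/\epsilon})$.

**Corollary 1.** *Let $N\ge1$, and let $m,n$ be sufficiently large in terms of $N$ and $Q$. For every randomized $(N,Q)$-method, each of the following occurs on some instance with probability at least $2/3$.*

1. *For problem (1) with $\lambda=G/(2\sqrt N)$ and a unique, rank-one minimizer, the error is $\Omega(GR/\sqrt N)$.*
2. *For a convex $G$-Lipschitz loss over $\{\|A\|_*\le R\}$ with a unique, rank-one minimizer, the output is infeasible or has error $\Omega(GR/\sqrt N)$.*
3. *For a convex $L$-smooth loss over the same ball, the output is infeasible or is worse than some feasible rank-one matrix by $\Omega(LR^2/N)$.*

### 3.3 A Nearly Matching Algorithm

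Replacing $f(A)$ by $f(RA)/(\lambda R)$, we may take $\lambda=R=1$. The loss is then $\kappa$-Lipschitz and the target accuracy is $\delta=\epsilon/(\lambda R)$. Set

$$\ell=\max\Big\{1,\frac{\kappa^2}{\log_2^3\kappa}\Big\},\quad T=\Big\lceil\kappa\sqrt{\tfrac{6}{\ell\delta}}\Big\rceil,\quad a_t=\frac{\ell t}2,\quad b_t=\sum_{s\le t}a_s,\quad\tau=\frac{\kappa^2}{4T},\quad\eta=\frac{\tau}{576\ell}.$$

Note that $a_t^2/b_t\le\ell$.

We apply the penalty to the running sum $S_t=\sum_{s\le t}a_sU_s$ of the dual iterates. In iteration $t$, for subspaces $\mathcal P\subseteq\mathbb R^m$ and $\mathcal Q\subseteq\mathbb R^n$ with orthogonal projectors $P_{\mathcal P},P_{\mathcal Q}$, define

$$\psi(U)=\big[\|S_{t-1}+a_tU\|_2-b_t\big]_+,\qquad\check\psi(U)=\big[\|P_{\mathcal P}(S_{t-1}+a_tU)P_{\mathcal Q}\|_2-b_t\big]_+\le\psi(U).$$

The subroutine SOLVE keeps a maximum $\check f$ of linearizations of $f$, starting with the one at $A_{t-1}$. It finds the saddle point $(A,U)$ of

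$$\min_A\max_U\ a_t\check f(A)+a_t\langle U,A\rangle-\check\psi(U)+\frac{\kappa^2}2\|A-A_{t-1}\|^2-\frac12\|U-U_{t-1}\|^2.\tag{2}$$

If $a_t(f(A)-\check f(A))\le\eta$, it returns $(A,U)$. Otherwise it adds the linearization at $A$ and repeats.

---

**Algorithm 1** Convex-concave method with subspace models

1. **Initialize:** $A_0=U_0=S_0=0$.
2. **For** $t=1,\dots,T$:
   - (a) By deflation, find the singular pairs of $Y_t=(S_{t-1}+a_tU_{t-1})/b_t$ with singular value above $1/2$. Let $\mathcal P,\mathcal Q$ be their left and right spans.
   - (b) Obtain $(A,U)$ from SOLVE. Compute the leading singular value and pair $(u,v)$ of $S_{t-1}+a_tU$.
   - (c) If $\psi(U)-\check\psi(U)>\tau+\frac12\|U-U_{t-1}\|^2$, *reject*: add $u$ to $\mathcal P$ and $v$ to $\mathcal Q$, and go to (b).
   - (d) Set $A_t=A$, $U_t=U$ and $S_t=S_{t-1}+a_tU$.
3. **Output:** the matrix $\hat A_T$ obtained by soft-thresholding the singular values of $\bar A_T=\sum_{t\le T}a_tA_t/b_T$ at level $1/b_T$, computed by deflation.

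---

**Theorem 2.** *Let $\kappa\ge2$ and $0<\epsilon\le\lambda R$. In every dimension, Algorithm 1 returns an $\epsilon$-optimal solution of (1) of rank at most $9\kappa^2$. It makes*

$$O\big(\kappa^2\log^{3/2}\kappa\cdot\sqrt{\lambda R/\epsilon}\big)$$

*spectral calls, $O(\kappa^4G^2R^2/\epsilon^2)$ subgradient calls and no proximal calls. Its total number of operations is polynomial in $\kappa$ and $\lambda R/\epsilon$.*

## 4 Analysis

Apart from the symbols introduced above, the notation of Sections 4.1–4.2 is independent of that of Section 4.3.

### 4.1 Proof of Theorem 1

The loss is built from $k\approx\kappa^2/2$ chains, each of which offers a good rank-one matrix. In all chains but one, an extra linear piece spoils that matrix. This piece is invisible until the method has invested enough in the chain. Each spectral call supplies only two units of investment, shared among all the chains.

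#### Part I: The instance

By scaling $f$, take $\lambda=1$. Let $k=\lfloor\kappa^2/2\rfloor$, and let $W$ be the least positive integer with $W^2\ge36(1+32N/k)$. Put

$$M=16W^2,\qquad K=16M,\qquad\beta=\frac1{5\sqrt K}=\frac1{80W},\qquad\theta=\frac{2\beta^2}K,\qquad\rho_0=\sqrt{1+\theta}.$$

Then $\theta=\Theta\big((1+N/\kappa^2)^{-2}\big)$.

Let $\mathcal Y$ have an orthonormal basis consisting of the nonempty words over $\{1,\dots,k\}$ of length at most $K+N+2$. Let $\omega_i$ be the one-letter word $i$. The operator $s_i$ appends the letter $i$, and sends words of maximal length to zero. Its adjoint $s_i^*$ deletes a final $i$ from a word of length at least two, and kills all other words. The operators $s_is_i^*$ are mutually orthogonal projectors.

For $J\le K$ define

$$h_{i,J}=\sum_{l=0}^{J-1}\Big(1-\frac lJ\Big)s_i^l\omega_i,\qquad\mu_i=\frac1K\sum_{l=1}^Ks_i^l\omega_i.$$

Direct calculation gives

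$$\|h_{i,J}\|\le\sqrt J,\quad\|(I-s_i^*)h_{i,J}\|=J^{-1/2},\quad(I-s_i)h_{i,K}=\omega_i-\mu_i,\quad\|\mu_i\|=K^{-1/2}.\tag{3}$$

Let $\mathcal H=\mathcal Y\otimes\mathbb R^H$, with $H\ge2$ chosen later, and let $s_i$ act on the first factor. For $y\in\mathcal H$ and $\xi\in\mathbb R^H$, write $y[\xi]=(I\otimes\xi^\top)y\in\mathcal Y$. Let $e_1,e_2$ be coordinate vectors of $\mathbb R^H$, and put $\bar e=e_1+e_2$. The subspaces $\mathcal R_i=\operatorname{span}\{s_i^l\omega_i:l\ge0\}\otimes\mathbb R^H$ are mutually orthogonal, and $\mathcal R_i$ is invariant under $s_i$ and $s_i^*$.

Write $\mathbb R^m=\mathbb R^k\oplus\mathcal H\oplus\mathcal H\oplus\mathcal U$, where the loss will ignore $\mathcal U$. For a matrix $A$ and $i\le k$, let

- $\alpha_i$ be its $(i,i)$ entry;
- $x_i$ be the first $\mathcal H$-component of column $i$;
- $z_i$ be the second $\mathcal H$-component of column $k+i$.

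Set

$$p_i=x_i+z_i,\qquad d_i=D_iA:=(I-s_i^*)x_i+(I+s_i^*)z_i=(I-s_i^*)p_i+2s_i^*z_i.\tag{4}$$

The matrix $D_i^*r$ has $x_i=r-s_ir$ and $z_i=r+s_ir$, and is zero elsewhere. Thus $D_iD_i^*=2I+2s_i^*s_i$, and $D_iD_l^*=0$ for $l\ne i$. Define

$$\begin{aligned}\phi_i(A)&=-\alpha_i+\beta\big(W\|d_i\|+\|p_i\|/K-\langle\omega_i\otimes e_1,p_i\rangle\big),\\ \chi_i(A)&=-\alpha_i+\beta\big(\langle h_{i,K}\otimes\bar e,d_i\rangle-\langle\omega_i\otimes\bar e,p_i\rangle\big).\end{aligned}$$

For $1\le j\le k$, let

$$g_j=\phi_j+\sum_{i\ne j}\max\{\phi_i,\chi_i\},\qquad f_j=\max\{g_j,-R\}.$$

The reference functions $g_0,f_0$ are defined in the same way, with the maximum used for every $i$.

We select subgradients as follows. If $g_j\le-R$, return zero. Otherwise sum the gradients of the terms, using $\chi_i$ only when it is present and strictly exceeds $\phi_i$. The gradient of a norm at zero is taken to be zero.

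By (3),

$$\chi_i(A)=-\alpha_i-\beta\langle\mu_i\otimes\bar e,x_i\rangle-\beta\langle(\mu_i-2s_ih_{i,K})\otimes\bar e,z_i\rangle.\tag{5}$$

So $\nabla\chi_i$ has two nonzero columns. Column $i$ has norm $\rho_0$, and column $k+i$ has norm at most $3\sqrt2/5<1$. Their $\mathcal H$-components lie in $\mathcal R_i$. It follows that $\chi_i$ is $\sqrt2$-Lipschitz. So is $\phi_i$, since $\beta(2W+2\sqrt2)<1$. Different indices use different columns, so every $f_j$ is convex and Lipschitz with constant $\sqrt{2k}\le\kappa$.

**Lemma 1.** *For $j\ge1$ there is $\rho\in[\sqrt{1+2\theta},\sqrt2]$ such that $g_j(A)\ge-\rho\|A\|_*$ for all $A$. Equality holds exactly on the nonnegative multiples of one rank-one matrix. Consequently $f_j+\|\cdot\|_*$ has a unique minimizer, which has rank one, nuclear norm $R/\rho$ and value $-R+R/\rho$.*

*Proof.* Let $\mathcal E$ be the space of matrices in which only $\alpha_j$ and $x_j\in\mathcal R_j$ can be nonzero. These matrices have at most one nonzero column, and $g_j=\phi_j$ on $\mathcal E$. Let $\rho\le\sqrt2$ be the maximum of $-\phi_j$ on the unit ball of $\mathcal E$.

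Take $\alpha_j=1$ and $x_j=\frac{\beta}{2M}h_{j,M}\otimes e_1$. By (3), this matrix has squared norm at most $1+\beta^2/(4M)=1+2\theta$, and

$$-\phi_j\ge1+\frac{\beta^2}{2M}\Big(1-\frac W{\sqrt M}-\frac{\sqrt M}K\Big)\ge1+2\theta.$$

Hence $\rho\ge\sqrt{1+2\theta}$.

For $r,r'\in\mathcal R_j$ with $\|r\|\le W$ and $\|r'\|\le1/K$, consider the linear function

$$-\alpha_j+\beta\big(\langle r,d_j\rangle+\langle r'-\omega_j\otimes e_1,p_j\rangle\big).$$

Each of these is at most $\phi_j$ everywhere, and their maximum equals $\phi_j$ on $\mathcal E$. By the minimax theorem, one of them has a gradient whose column $j$ has norm $\rho$. Column $k+j$ of that gradient has norm at most $\beta(2W+2)<1$, and the $\mathcal H$-components of both columns lie in $\mathcal R_j$.

Adding $\sum_{i\ne j}\chi_i$ to this function gives $g_j(A)\ge-\langle U,A\rangle$ for a matrix $U$ with orthogonal columns. Column $j$ of $U$ has norm $\rho$, and all others have norm at most $\rho_0<\rho$. Thus $\langle U,A\rangle\le\rho\|A\|_*$, with equality only on one ray of rank-one matrices. The maximizer in $\mathcal E$ attains equality in both inequalities.

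Finally, $f_j(A)+\|A\|_*\ge\max\{-\rho\|A\|_*,-R\}+\|A\|_*$. The right side is minimized only at $\|A\|_*=R/\rho$, which proves the last claim. ∎

#### Part II: The cost of advancing a chain

For a subspace $V\subseteq\mathcal Y$, define the *load* $w_i(V)=\|s_i^*P_V\|^2=\operatorname{tr}(P_Vs_is_i^*)$. Loads are nondecreasing in $V$. Since $\sum_is_is_i^*\preceq I$, adding one dimension to $V$ raises $\sum_iw_i(V)$ by at most one.

**Lemma 2.** *Suppose $s_i^*V\subseteq V$, and put $b=1+4w_i(V)$. For all $p,d\in V$,*

$$|\langle\omega_i,p\rangle|\le2\sqrt b\,\|(I-s_i^*)p\|,\qquad|\langle h_{i,K},d\rangle|\le4\sqrt b\,\|d\|.$$

*Proof.* The restriction $C=s_i^*|_V$ is a nilpotent contraction, so it is strictly upper triangular in some orthonormal basis. Its squared column norms $\nu_1,\nu_2,\dots$ sum to $w_i(V)$.

Group the indices $l$ by the value of $\lfloor4(\nu_1+\dots+\nu_l)\rfloor$. This gives at most $b$ consecutive blocks. In each diagonal block of $C$, the first column is zero and the others have total squared norm below $1/4$. Hence $\Gamma=(I-C)^{-1}$ is block upper triangular, with diagonal blocks of spectral norm at most $2$.

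For $r=(I-C)p$ we have

$$\langle\omega_i,p\rangle^2\le\|p\|^2-\|Cp\|^2=2\langle p,r\rangle-\|r\|^2\le\langle r,(\Gamma+\Gamma^\top)r\rangle.$$

The first inequality holds because $\omega_i$ is orthogonal to the range of $s_i$. In particular $\Gamma+\Gamma^\top\succeq0$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. So $\|\Gamma+\Gamma^\top\|_2\le4b$, which gives the first claim.

For the second, let $p=\Gamma d$. By (3),

$$\langle h_{i,K},d\rangle=\langle\omega_i-\mu_i,p\rangle=\langle\omega_i,p\rangle-\frac1K\sum_{l=1}^K\langle\omega_i,C^lp\rangle.$$

Apply the first claim to each term, using $\|(I-C)C^lp\|=\|C^ld\|\le\|d\|$. ∎

#### Part III: The reachable matrices

Fix $\xi,\xi'\in\mathbb R^H$ with

$$\xi\perp\bar e,\quad\xi'\perp e_1,\quad\|\xi\|\le\sqrt2,\quad\|\xi-(e_1-e_2)\|\le\frac1{2K},\quad\|\xi'-e_2\|\le\frac1{2K}.\tag{6}$$

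Let $V\subseteq\mathcal Y$ contain every $\omega_i$, be invariant under every $s_i^*$, and involve no word of maximal length. Call an index $i$ *open* if $36(1+4w_i(V))>W^2$, and *closed* otherwise. Define

$$\mathcal V=\{y\in\mathcal H:\ y[\xi]\in V,\ \ y[\xi']\text{ involves only words whose first letter is open}\}.$$

This subspace is invariant under all $s_i^*$ and $s_i^*s_i$.

Call a vector of $\mathbb R^m$ *$V$-reachable* if both of its $\mathcal H$-components lie in $\mathcal V$. Let $\mathcal A(V)$ be the linear space of matrices

$$A=A'+\sum_iD_i^*r_i,\qquad r_i\in\mathcal V,\quad\text{all columns of }A'\text{ are }V\text{-reachable}.\tag{7}$$

These spaces grow with $V$.

**Lemma 3.** *Let $A\in\mathcal A(V)$.*

1. *The selected subgradient and all proximal points of $f_0$ at $A$ lie in $\mathcal A(V)$. If $j$ is closed, $f_j$ has the same value, selected subgradient and proximal points at $A$.*
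2. *If $j$ is closed, then $g_j(A)\ge-\rho_0\|A\|_*$.*
3. *For each $v\in\mathbb R^n$, the vector $Av$ is $V'$-reachable for some $V'\supseteq V$ that is invariant under every $s_i^*$. Moreover $\dim V'\le\dim V+2$, and the greatest word length increases by at most one.*

*Proof.* By (4) and (7), $p_i,d_i\in\mathcal V$ for all $i$. Let $i$ be closed. Then $p_i[\xi']$ and $d_i[\xi']$ are orthogonal to $\omega_i$ and $h_{i,K}$. By (6), $e_1$ is within $1/K$ of $\xi+\xi'$, and $\bar e$ is within $3/(2K)$ of $\xi+2\xi'$. Apply Lemma 2 to $p_i[\xi]$ and $d_i[\xi]$, with $\sqrt b\le W/6$. Together with (6), this gives

$$\begin{aligned}\langle h_{i,K}\otimes\bar e,d_i\rangle&\le\Big(\frac{2\sqrt2}3W+\frac3{2\sqrt K}\Big)\|d_i\|\le W\|d_i\|,\\ |\langle\omega_i\otimes e_2,p_i\rangle|&\le\|p_i\|/K,\\ \langle\omega_i\otimes e_1,p_i\rangle&\le W\|(I-s_i^*)p_i\|+\|p_i\|/K.\end{aligned}\tag{8}$$

*Claim 1.* The first two lines of (8) give $\chi_i(A)\le\phi_i(A)$ for closed $i$. So the values and selected subgradients of $f_0$ and $f_j$ agree on $\mathcal A(V)$.

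The selected gradient of any $\phi_i$ lies in $\mathcal A(V)$, because $d_i$, $p_i$ and $\omega_i\otimes e_1$ lie in $\mathcal V$. The last membership uses $\xi'\perp e_1$. The gradient of $\chi_i$ is selected only for open $i$. In that case $h_{i,K}\otimes\bar e$ and $\omega_i\otimes\bar e$ lie in $\mathcal V$, because $\xi\perp\bar e$. So this gradient also lies in $\mathcal A(V)$.

Let $\Pi$ be the orthogonal projector onto $\mathcal A(V)$, and let $f$ be $f_0$ or $f_j$. For any matrix $B$, the selected subgradient at $\Pi B$ is orthogonal to $B-\Pi B$, so $f(B)\ge f(\Pi B)$. Hence proximal points of $A$ lie in $\mathcal A(V)$ and depend only on the restriction of $f$ to this space.

*Claim 2.* By (4) and the last line of (8),

$$\phi_j(A)\ge-\alpha_j-2\beta W\|s_j^*z_j\|\ge-\alpha_j-\langle y,z_j\rangle$$

for some $y$ in the range of $s_j$ with $\|y\|\le1$. This $y$ is orthogonal to $\mathcal R_i$ for $i\ne j$. Adding (5) for all $i\ne j$ gives $g_j(A)\ge-\langle U',A\rangle$, where $U'$ has orthogonal columns of norm at most $\rho_0$.

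*Claim 3.* Modulo $\mathcal V$, the $\mathcal H$-components of $Av$ are $y=-\sum_iv_is_ir_i$ and $y'=\sum_iv_{k+i}s_ir_i$. Appending a letter preserves the first letter, so both satisfy the condition on $\xi'$. Let $V'=V+\operatorname{span}\{y[\xi],y'[\xi]\}$. Since $s_l^*y[\xi]=-v_lr_l[\xi]\in V$, and likewise for $y'$, the space $V'$ is invariant. ∎

#### Part IV: Randomized methods

Use the loss $A\mapsto f_j(OA)$, where $j$ is uniform on $\{1,\dots,k\}$ and $O$ is an independent Haar orthogonal matrix. Call $OA$ the *hidden version* of a stored matrix $A$. Let $Z\subseteq\mathbb R^m$ be the span of the left vectors that the method has supplied or received.

We sample $O$ lazily, keeping only $O|_Z$. Given the past, the rest of $O$ is a uniform isometry from $Z^\perp$ to $(OZ)^\perp$. There are two ways to expose more of it.

- The method supplies a vector $u\notin Z$. The image of its new direction is then uniform in $(OZ)^\perp$. We generate it by projecting and normalizing a fresh standard Gaussian vector $\zeta_t$.
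- The method receives $Av=O^\top(OAv)$, or its normalization as a left singular vector. If $OAv\notin OZ$, the preimage of the new direction is uniform in $Z^\perp$. We generate it from separate randomness.

All other answers, including right singular vectors, are determined by the hidden versions and $O|_Z$. The same holds for the hidden version of each newly stored matrix. This simulation therefore has the correct law. We drive the runs for $f_0,f_1,\dots,f_k$ with the same randomness.

Draw $\zeta_1,\dots,\zeta_Q$ in advance. Let $E\subseteq\mathbb R^H$ be the smallest subspace such that their $\mathcal H$-components lie in $\mathcal Y\otimes E$. Its law is rotation invariant, and $\dim E\le2Q\dim\mathcal Y$.

Let $\xi$ be the projection of $e_1-e_2$ onto $(E+\mathbb R\bar e)^\perp$. Let $\xi'$ be the projection of $e_2$ onto $(E+\mathbb Re_1)^\perp$. By rotation invariance within $\bar e^\perp$ and $e_1^\perp$, each projection moves its vector by an expected squared distance of at most $4Q\dim\mathcal Y/(H-1)$. Take $H$ to be a large constant times $(Q+1)K^2\dim\mathcal Y$. By Markov's inequality, (6) then holds with probability at least $8/9$. This choice requires $m_0=k+2H\dim\mathcal Y=(Q+1)\kappa^{O(N+1)}$.

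Assume (6), and consider the run on $f_0$. Start with $V=\operatorname{span}\{\omega_1,\dots,\omega_k\}$, which has zero loads. Whenever a spectral call returns a left vector, enlarge $V$ as in Lemma 3(3). Word lengths in $V$ never exceed $N+1$. Every $\zeta_t$ is $V$-reachable, since $\xi,\xi'\perp E$. By induction and Lemma 3, all vectors of $OZ$ are $V$-reachable and all hidden versions lie in $\mathcal A(V)$.

At the end, the loads sum to at most $2N$. An open index has load above $8N/k$, so at least $3k/4$ indices stay closed throughout. The run on $f_0$ is independent of $j$. Hence, with probability at least $\frac89\cdot\frac34=\frac23$, condition (6) holds and $j$ stays closed.

On this event, Lemma 3(1) shows that the runs on $f_j$ and $f_0$ coincide. Lemma 3(2) then gives

$$g_j(O\hat A)\ge-\rho_0\|\hat A\|_*.\tag{9}$$

Thus $F(\hat A)\ge-R+R/\rho_0$, and by Lemma 1,

$$F(\hat A)-F(A_*)\ge R\big((1+\theta)^{-1/2}-(1+2\theta)^{-1/2}\big)\ge R\theta/3.$$

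By averaging, some fixed pair $(j,O)$ gives this error with probability at least $2/3$ over the randomness of the method.

#### Part V: Deterministic methods

Take $H=2$, $\xi=e_1-e_2$ and $\xi'=e_2$. Build the instance in an auxiliary space with $\dim\mathcal U=m$. We construct an isometric embedding $O$ of $\mathbb R^m$ into that space.

Run the simulation above on $f_0$, with two changes. Map each newly supplied direction to a unit vector of $\mathcal U$ orthogonal to $OZ$. Give each newly revealed direction an arbitrary unit preimage in $Z^\perp$. Both are possible since $m>Q$. The same induction applies, so we can choose $j$ that stays closed, and (9) holds for the hidden version of the output.

Consider the span of $OZ$ and all columns of hidden versions. Each operation adds at most $2k$ dimensions to it, because subgradients and proximal displacements have at most $2k$ nonzero columns. After adding the nonzero column of the minimizer in Lemma 1, the dimension is at most $2kQ+1\le m$. Extend $O|_Z$ to an isometry whose range contains this span.

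The loss $A\mapsto f_j(OA)$ is consistent with every answer given. It is a restriction of $f_j$ to a subspace containing the minimizer, so Lemma 1 still applies. The error is again at least $R\theta/3$. ∎

### 4.2 Proof of Corollary 1

The first claim is Theorem 1 with $\kappa=2\sqrt N$.

For the second, use the same $\kappa$ and the loss $\lambda f_j(OA)$, constructed with $2R$ in place of $R$. Since $\rho<2$, we have $f_j=g_j$ on the ball of radius $R$. By Lemma 1, the minimizer over the ball is unique, has rank one, and has value $-\lambda\rho R$. By (9), a feasible output has error at least $\lambda R(\rho-\rho_0)\ge c_1GR/\sqrt N$ for an absolute $c_1>0$.

For the third, take $G=c_1LR/\sqrt N$ and replace this loss $f$ by its Moreau envelope with parameter $1/L$. The envelope is $L$-smooth and lies between $f-G^2/(2L)$ and $f$. Its value, gradient and proximal map each cost $O(1)$ non-spectral operations on $f$. So the second claim applies, and a gap of $c_1^2LR^2/(2N)$ remains. ∎

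### 4.3 Proof of Theorem 2

In Parts I–III we fix $t$ and write $a=a_t$, $b=b_t$, $Z=U_{t-1}$ and

$$\mathcal L(A,U)=af(A)+a\langle U,A\rangle+\tfrac{\kappa^2}2\|A-A_{t-1}\|^2.$$

#### Part I: The subroutine

**Lemma 4.** *SOLVE uses $O(1+a^2/\eta)$ subgradients and no spectral call. For its output $(A,U)$, the matrix $U$ minimizes $\check\psi(\cdot)+\frac12\|\cdot-Z\|^2-a\langle\cdot,A\rangle$, and*

$$\mathcal L(A',U)\ge\mathcal L(A,U)-\eta+\tfrac{\kappa^2}2\|A'-A\|^2\quad\text{for all }A'.\tag{10}$$

*Proof.* Both properties follow from optimality in (2), the inequality $\check f\le f$, and the stopping rule.

Consider the span of $A_{t-1}$, $Z$, $S_{t-1}$, the collected subgradients, and the matrices $uv^\top$ with $u\in\mathcal P$, $v\in\mathcal Q$. The components of the saddle point orthogonal to this span satisfy $aU^\perp+\kappa^2A^\perp=0$ and $aA^\perp=U^\perp$, so they vanish. Thus (2) is a problem in finitely many coefficients, whose data are inner products of stored matrices. It needs no spectral call.

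Maximizing over $U$ turns (2) into the minimization of $a\check f+\Lambda$, where $\Lambda$ is differentiable and $\kappa^2$-strongly convex. Let $A^i$ be the minimizer for the $i$-th model $\check f_i$. Put

$$d_i=a(f-\check f_i)(A^i),\qquad r_i=\min(af+\Lambda)-\min(a\check f_i+\Lambda)\in[0,d_i].$$

The function $f-\check f_{i+1}$ is $2\kappa$-Lipschitz and vanishes at $A^i$. Hence

$$r_i-r_{i+1}\ge\tfrac{\kappa^2}2\|A^{i+1}-A^i\|^2\ge d_{i+1}^2/(8a^2).$$

Also $\|\nabla\Lambda(A^i)\|\le a\kappa$, so $\|A^2-A^1\|\le2a/\kappa$ and $r_2\le4a^2$.

Before termination, $r_i-r_{i+1}\ge\max\{r_{i+1},\eta\}^2/(8a^2)$. So $O(1+a^2/x)$ steps have $r_{i+1}\in(x,2x]$, and $O(1+a^2/\eta)$ steps have $r_{i+1}\le\eta$. Summing over $x=\eta,2\eta,4\eta,\dots$ up to $4a^2$ gives the count. ∎

#### Part II: The error of a subspace model

For a matrix $X$, write $\tilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Split $Y_t=Y'+Y''$, where $Y'$ consists of the singular components found in step (a). Then $\|Y''\|_2\le1/2$ and $\tilde Y''\tilde Y'=0$. For an orthogonal projector $\Pi$ on $\mathbb R^{m+n}$, define the quadratic form

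$$q_\Pi(X)=6\sum_{l\ge0}2^l\|\Pi(\tilde Y'')^l\tilde X\|^2.$$

For mutually orthogonal projectors $\Pi_j$,

$$\sum_jq_{\Pi_j}(X)\le6\sum_{l\ge0}2^{-l}\|\tilde X\|^2=24\|X\|^2.\tag{11}$$

**Lemma 5.** *Let $U$ be any matrix, and let $(u,v)$ be a leading singular pair of $S_{t-1}+aU$. Let $\Pi$ project onto the orthogonal complement of $\mathcal P\oplus\mathcal Q$ in $(\mathcal P+\mathbb Ru)\oplus(\mathcal Q+\mathbb Rv)$. Then $\psi(U)-\check\psi(U)\le\ell\,q_\Pi(U-Z)$.*

*Proof.* Put $\Delta=\frac ab(U-Z)$, $X=Y_t+\Delta=(S_{t-1}+aU)/b$ and $\sigma=\|X\|_2$. We may assume $\sigma>1$, since otherwise $\psi(U)=0$.

Let $x=(u,v)/\sqrt2$ and $z=\Pi x$. The vector $x-z$ lies in $\mathcal P\oplus\mathcal Q$ and has norm at most one. Since $\tilde Xx=\sigma x$,

$$\|P_{\mathcal P}XP_{\mathcal Q}\|_2\ge(x-z)^\top\tilde X(x-z)\ge\sigma-3\sigma\|z\|^2.$$

The eigenvalue equation also gives $x=\tilde Y'x/\sigma+(\sigma I-\tilde Y'')^{-1}\tilde\Delta x$. The first term lies in $\mathcal P\oplus\mathcal Q$. Expanding the inverse yields $\sigma\|z\|\le\sum_l\|\Pi(\tilde Y'')^l\tilde\Delta\|$.

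By Cauchy–Schwarz, $3\sigma\|z\|^2\le3\sigma^2\|z\|^2\le q_\Pi(\Delta)$. Multiply by $b$ and use $a^2/b\le\ell$. ∎

#### Part III: The number of rejections

**Lemma 6.** *Each iteration has $O(\ell\log^3(2\ell))$ rejections.*

*Proof.* Number the passes through step (b) by $j=0,1,\dots$. Let $\check\psi_j$ be the model in pass $j$, let $(A^j,U^j)$ be the output of SOLVE, and put $e_j=\psi(U^j)-\check\psi_j(U^j)$. Let $q_j$ be the form in Lemma 5 for this pass. The corresponding projectors are mutually orthogonal.

Define the 1-strongly convex functions

$$\Theta_j(U)=\check\psi_j(U)+\tfrac12\|U-Z\|^2-\min_A\mathcal L(A,U),$$

and define $\Theta$ in the same way with $\psi$. Let $X_j$ and $X$ be their minimizers, and put $\gamma_j=\min\Theta-\min\Theta_j$. Since $\Theta_0\le\Theta_1\le\dots\le\Theta$,

$$\|X_j-X_i\|^2\le2(\gamma_i-\gamma_j)\quad(i\le j),\qquad\|X-X_j\|^2\le2\gamma_j.\tag{12}$$

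By Lemma 4, for every $U$,

$$\begin{aligned}\Theta_j(U)&\ge\check\psi_j(U)+\tfrac12\|U-Z\|^2-\mathcal L(A^j,U)\\&\ge\check\psi_j(U^j)+\tfrac12\|U^j-Z\|^2-\mathcal L(A^j,U^j)\ge\Theta_j(U^j)-\eta.\end{aligned}$$

A rejected pass therefore satisfies

$$\|U^j-X_j\|^2\le2\eta,\qquad\eta<\tau<e_j,\qquad\gamma_j\le e_j+\eta\le2e_j,\qquad\|U^j-Z\|^2\le2e_j.\tag{13}$$

*The initial gap.* Put $D=\|X-Z\|^2$, $\vartheta=1/(192\ell)$ and $U=X+\vartheta(X_0-X)$. By Lemma 5, (11), convexity and (12),

$$\min\Theta\le\Theta_0(U)+24\ell\|U-Z\|^2\le\min\Theta-\vartheta\gamma_0+48\ell D+96\ell\vartheta^2\gamma_0.$$

Hence

$$\gamma_0\le18432\,\ell^2D.\tag{14}$$

*One phase.* Let $J=2^s$ be the least power of two with $J\ge1152\,\ell(s^2+3)$, so that $J=O(\ell\log^2(2\ell))$. Suppose passes $i,\dots,i+J-1$ are all rejected. Let $e=e_{j_*}$ be the smallest of their errors. Lemma 5 gives

$$Je\le3\ell\sum_j\big[q_j(U^j-X_j)+q_j(X_j-X_i)+q_j(X_i-Z)\big].$$

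By (11) and (13), the first terms sum to at most $48J\eta$.

For the second terms, write $X_j-X_i$ as a sum of increments over dyadic intervals of the phase, with at most one interval of each length $1,2,\dots,2^{s-1}$. By (12), the squared increments of any one length sum to at most $2\gamma_i$. Cauchy–Schwarz and (11) bound the total by $s\cdot s\cdot24\cdot2\gamma_i=48s^2\gamma_i$.

For the third terms, passing through $X_{j_*}$ and $U^{j_*}$ gives $\|X_i-Z\|^2\le6\gamma_i+12e$. By (11), they sum to at most $24(6\gamma_i+12e)$.

Altogether,

$$Je\le144\ell J\eta+144\ell(s^2+3)\gamma_i+864\ell e\le\frac{Je}4+\frac{J\gamma_i}8+\frac{Je}4.$$

So $0<e\le\gamma_i/4$. By (12) and (13),

$$\gamma_{i+J}\le\gamma_{j_*}\le\gamma_i/2,\qquad D\le3(2\gamma_{j_*}+2\eta+2e)\le24e\le6\gamma_i.$$

*The number of phases.* Suppose the phases starting at $0,J,\dots,rJ$ are all rejected. Then $\gamma_{rJ}>0$, and (14) gives

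$$\gamma_{rJ}\le2^{-r}\gamma_0\le2^{-r}\cdot18432\cdot6\,\ell^2\gamma_{rJ}.$$

Thus $r=O(\log(2\ell))$. ∎

#### Part IV: Convergence and total cost

Let $\Phi_t=[\|S_t\|_2-b_t]_+$, with $\Phi_0=0$, and take any $U$ with $\|U\|_2\le1$. For the accepted model in iteration $t$, we have $\check\psi(U)\le\Phi_{t-1}$. Acceptance gives

$$\Phi_t\le\check\psi(U_t)+\tfrac12\|U_t-U_{t-1}\|^2+\tau.$$

The minimizing property in Lemma 4 then implies

$$a_t\langle U-U_t,A_t\rangle\le\Phi_{t-1}-\Phi_t+\tau+\tfrac12\|U-U_{t-1}\|^2-\tfrac12\|U-U_t\|^2.$$

By (10) with $A'=A_*$,

$$a_t\big(f(A_t)-f(A_*)+\langle U_t,A_t-A_*\rangle\big)\le\eta+\tfrac{\kappa^2}2\big(\|A_*-A_{t-1}\|^2-\|A_*-A_t\|^2\big).$$

Add these two inequalities and sum over the first $t$ iterations. Since $\|A_*\|_*\le1$, we have $\langle S_t,A_*\rangle-\Phi_t\le b_t\|A_*\|_*$. Also $t(\tau+\eta)\le\kappa^2/2$. With $\bar A_t=\sum_{s\le t}a_sA_s/b_t$, convexity gives

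$$b_t\big(f(\bar A_t)+\langle U,\bar A_t\rangle-F(A_*)\big)+\tfrac12\|U-U_t\|^2\le\tfrac12\|U\|^2+\kappa^2.$$

Let $\hat A_t$ be the soft-thresholding of $\bar A_t$ at level $1/b_t$, and choose $U=b_t(\bar A_t-\hat A_t)$. Then $\|U\|_2\le1$, and

$$\langle U,\bar A_t\rangle=\|\hat A_t\|_*+\|U\|^2/b_t,\qquad f(\bar A_t)\ge f(\hat A_t)-\kappa\|U\|/b_t.$$

Therefore

$$b_t\big(F(\hat A_t)-F(A_*)\big)+\tfrac12\|U-U_t\|^2\le\kappa^2+\kappa\|U\|-\tfrac12\|U\|^2\le\tfrac32\kappa^2.\tag{15}$$

Since $b_T\ge\ell T^2/4\ge3\kappa^2/(2\delta)$, the output is $\delta$-optimal.

The left side of (15) is nonnegative, so $\|U\|\le3\kappa$, and hence $\|U_t\|\le5\kappa$ for every $t$. Each nonzero singular value of $\hat A_t$ corresponds to a unit singular value of $U$, so $\operatorname{rank}\hat A_t\le9\kappa^2$.

Each $Y_t$ is a convex combination of earlier dual iterates. It thus has at most $100\kappa^2$ singular values above $1/2$. By Lemma 6 and the choice of $\ell$, each iteration makes $O(\kappa^2)$ spectral calls and $O(\kappa^2)$ calls to SOLVE. The output step makes $O(\kappa^2)$ spectral calls as well. The total number of spectral calls is

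$$O(\kappa^2T)=O\big(\kappa^2\log^{3/2}\kappa/\sqrt\delta\big).$$

By Lemma 4, each call to SOLVE uses $O(\ell^3T^3/\kappa^2)$ subgradients. The total is $O(\ell^3T^4)=O(\kappa^6/\delta^2)$, which equals $O(\kappa^4G^2R^2/\epsilon^2)$. The number of remaining operations is polynomial in these two counts. ∎

## 5 Conclusion

In the dimension-independent black-box model, with $\kappa\ge2$ and $\epsilon/(\lambda R)$ small, problem (1) needs $\kappa^2\sqrt{\lambda R/\epsilon}$ singular pairs, up to a factor $O(\log^{3/2}\kappa)$. This holds with or without a promise that the solution has rank one. We do not know whether the logarithmic factor is necessary, or whether the randomized lower bound holds in polynomial dimension.

## References

[Allen-Zhu et al., 2017] Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. *NIPS*, 2017.

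[Davies and Simon, 2006] E. B. Davies and B. Simon. Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. *Journal of Approximation Theory*, 141, 2006.

[Ding and Grimmer, 2023] L. Ding and B. Grimmer. Revisiting spectral bundle methods: Primal-dual (sub)linear convergence rates. *SIAM Journal on Optimization*, 33, 2023.

[Garber and Kaplan, 2019] D. Garber and A. Kaplan. Fast stochastic algorithms for low-rank and nonsmooth matrix problems. *AISTATS*, 2019.

[Grimmer and Liu, 2026] B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.

[Helmberg and Rendl, 2000] C. Helmberg and F. Rendl. A spectral bundle method for semidefinite programming. *SIAM Journal on Optimization*, 10, 2000.

[Hsieh and Olsen, 2014] C.-J. Hsieh and P. Olsen. Nuclear norm minimization via active subspace selection. *ICML*, 2014.

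[Jaggi, 2013] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

[Lan, 2013] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

[Monteiro and Svaiter, 2013] R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23, 2013.

[Nesterov, 2004] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[Pokutta, 2026] S. Pokutta. Lower bounds for randomized linear-oracle optimization over strongly convex sets. arXiv:2610.13590, 2026.

[Simchowitz et al., 2018] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[Thekumparampil et al., 2020] K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. *NeurIPS*, 2020.

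[Woodworth and Srebro, 2016] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

[Xiao et al., 2017] Y. Xiao, Z. Li, T. Yang, and L. Zhang. SVD-free convex-concave approaches for nuclear norm regularization. *IJCAI*, pages 3126–3132, 2017.

[Zhang et al., 2026] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.
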